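# Gaussian Kernel Ridgeless Regression Tuned by Maximum Likelihood: Collapsed or Critical Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian kernel interpolation of noisy labels when the bandwidth maximizes the marginal likelihood of the noise-free Gaussian process model. For $m$ uniform inputs on $\mathbb S^{d-1}$, we show that this predictor never overfits catastrophically, and that it has a sharp phase transition in the signal-to-noise ratio. Below a threshold, the bandwidth collapses to $O(m^{-2/(d-1)})$ and the predictor tends to zero. Above it, the bandwidth is of order $m^{-1/(d-1)}$ and the predictor is positively correlated with the target. On the circle and the two-dimensional sphere, every positive noise level causes collapse. In all higher dimensions both phases occur, and in all sufficiently high dimensions we find the threshold exactly in terms of the Riemann zeta function. No Gaussian design ansatz is used.

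## 1 Introduction

How a kernel interpolant responds to label noise depends on its bandwidth $\tau$. For the Gaussian kernel on $\mathbb S^{d-1}$, Medvedev, Vardi and Srebro [1] used the eigenframework risk prediction to identify three regimes. Narrow bandwidths, $\tau\ll m^{-1/(d-1)}$, do no better than the null predictor. Wide bandwidths, $\tau\gg m^{-1/(d-1)}$, have diverging risk. Critical bandwidths, of order $m^{-1/(d-1)}$, have bounded predicted risk.

The interpolant is also the posterior mean of a Gaussian process observed without noise, and in that setting the bandwidth is commonly fitted by maximum likelihood [2]. This leads to a question about the three regimes: when the labels are in fact noisy, which regime does the likelihood select?

We show that it never selects a wide bandwidth. It either selects a critical one, or passes over the narrow regime down to the smallest distance between two inputs. The choice depends on the target and the noise only through the signal-to-noise ratio, and it switches at a single threshold. The threshold is nontrivial exactly when the sphere has dimension at least three. For large $d$ it is given by a closed formula and decays like $2^{-(d+1)/2}$.

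### Related work

**Overfitting in fixed dimension.** The terms benign, tempered and catastrophic are from Mallinar et al. [3]. Inconsistency of kernel interpolation with varying bandwidth is proved for several kernels and designs in [4, 5, 6]. These results, like those of [1], do not determine which bandwidth a fitting rule returns.

**Maximum likelihood for the Gaussian kernel.** Parameter estimation from noise-free responses is studied by Xu and Stein [7], Karvonen and Oates [8], and Pramanick and Karvonen [9]. Qaqish, Banerjee and Li [10] give sharp asymptotics when the model includes a noise variance, or nugget. Closest to our setting, Bachoc [11] treats misspecified covariances with random inputs in a growing domain. His models have a positive nugget, which keeps the covariance matrix uniformly invertible. Our labels are noisy and our model has no nugget, so the small eigenvalues of the Gram matrix matter. Practical arguments for including a nugget are given in [12].

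**Euclidean random matrices.** At critical bandwidths the Gram matrix is a Euclidean random matrix. Low-density expansions for such matrices go back to Mézard, Parisi and Zee [13], and we follow Bordenave's moment method [14] for the limiting spectrum. Our bound on small eigenvalues builds on two known devices: band-limited interpolation at separated points [15], and products of trigonometric factors at clustered points [16].

## 2 Problem formulation and assumptions

Throughout, $d\ge2$, $D=d-1$ and $q=D/2$. The dimension is fixed as $m\to\infty$, and "w.h.p." means with probability tending to one.

**Assumption 1 (Target function and data distribution).** The inputs $x_i$ are independent and uniform on $\mathbb S^{d-1}$, and $y_i=f^*(x_i)+\xi_i$ with $f^*$ continuous. The $\xi_i$ are i.i.d. and independent of the inputs. They have mean zero, variance $\sigma^2>0$, a bounded density, and finite moments of all orders.

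Unmarked norms and inner products of functions are in $L^2$ of the uniform probability measure. The risk is $R(f)=\sigma^2+\|f-f^*\|^2$. We measure the signal by

$$s=\frac{\|f^*\|^2}{\|f^*\|^2+\sigma^2}\in[0,1).$$

**Ridgeless regression and the marginal likelihood.** Let $K_\tau(x,x')=\exp(-\|x-x'\|^2/\tau^2)$, with Gram matrix $G_\tau$. The minimum norm interpolant is

$$\hat f_\tau=\sum_i (G_\tau^{-1}y)_i\,K_\tau(\cdot,x_i).$$

We include the limit $\tau=0$, where $G_0=I$ and the predictor vanishes off the sample. The noise-free Gaussian process model is $y\sim\mathcal N(0,\alpha G_\tau)$. After maximizing over the amplitude $\alpha$, twice the negative log-likelihood, relative to $\tau=0$, is

$$F(\tau)=m\log\frac{y^\top G_\tau^{-1}y}{\|y\|^2}+\log\det G_\tau .$$

**Main question.** Let $\hat\tau$ be any minimizer of $F$ on $[0,\infty)$, and let $\hat f=\hat f_{\hat\tau}$. We want the order of $\hat\tau$, and we want to compare $\hat f$ with the null predictor.

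**Main tool: the Poisson limit.** We parametrize bandwidths by

$$\rho=\rho(\tau)=\frac{m\,\pi^{q}\tau^{D}}{|\mathbb S^{d-1}|},$$

which is asymptotically the expected off-diagonal row sum of $G_\tau$. Critical bandwidths have $\rho\asymp1$. After rescaling, the inputs near a typical input form a Poisson process of intensity $\rho$ in $\mathbb R^D$, and the kernel becomes $K(u)=e^{-\pi|u|^2}$.

## 3 Fixed dimension: the bandwidth chosen by the likelihood

We first rule out the wide regime. All statements below are under Assumption 1.

**Theorem 2 (Overfitting is never catastrophic).** There is a constant $C$, depending only on the data distribution, such that w.h.p. a minimizer exists and every minimizer satisfies

$$\hat\tau\le Cm^{-1/D}\qquad\text{and}\qquad \|\hat f\|^2\le Cm\hat\tau^D .$$

In particular, $R(\hat f)$ is w.h.p. bounded by a constant.

To state the main result, define for $d\ge4$

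$$\bar s_d=\frac1{2^{q}-1}\left(1-\frac{\zeta(q+1)}{2\zeta(q)}\right).$$

For example, $\bar s_4\approx0.406$, $\bar s_5\approx0.212$ and $\bar s_6\approx0.125$.

**Theorem 3 (Phase transition).** There is a threshold $s_d^*$, depending only on $d$, with the following properties.

1. If $s<s_d^*$, then $\hat\tau=O_P(m^{-2/D})$ and $\|\hat f\|^2=O_P(1/m)$. Hence $R(\hat f)\to R(0)$ in probability.
2. If $s>s_d^*$, there are $c,C>0$ such that w.h.p. $cm^{-1/D}\le\hat\tau\le Cm^{-1/D}$ and $\langle\hat f,f^*\rangle\ge c$.
3. We have $s_2^*=s_3^*=1$, while $0<s_d^*\le\bar s_d<1$ for every $d\ge4$.

The scale $m^{-2/D}$ is the order of the smallest distance between two inputs. Thus, away from the threshold, the whole range $m^{-2/D}\ll\tau\ll m^{-1/D}$ is never selected. For $d\le3$, arbitrarily small fixed noise eventually erases the signal from the prediction, even when the target is constant.

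The number $\bar s_d$ has an exact meaning in every dimension $d\ge4$. It decides whether narrow bandwidths are more likely than the collapsed one.

**Theorem 4 (The likelihood at narrow bandwidths).** Let $m^{-2/D}\ll\tau_m\ll m^{-1/D}$. Then, in probability,

$$\frac{F(\tau_m)}{m\rho(\tau_m)}\longrightarrow\begin{cases}+\infty,&d\le3,\\ (1-2^{-q})\,\zeta(q)\,(\bar s_d-s),&d\ge4.\end{cases}$$

## 4 Increasing dimension: the exact threshold

A critical bandwidth might beat the collapsed one even when narrow bandwidths do not, which would give $s_d^*<\bar s_d$. We exclude this in high dimension. Here $m\to\infty$ is taken first, for each $d$.

**Theorem 5 (Exact threshold).** There is $d_0$ such that $s_d^*=\bar s_d$ for all $d\ge d_0$. In particular, $s_d^*\sim2^{-(d+1)/2}$ as $d\to\infty$.

## 5 Proofs outline

Complete proofs are in the appendix. Normalize $\mathbb Ey^2=1$.

**Proof sketch of Theorem 4.** At narrow bandwidths, $F$ is approximately a sum over pairs of nearby inputs. A pair with kernel value $K$ contributes on average

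$$\frac{2(K^2-sK)}{1-K^2}+\log(1-K^2).$$

Since $\int K^k=k^{-q}$, expanding in powers of $K$ gives the zeta values. At distance $r\to0$ the contribution is of order $(1-s)r^{-2}$, which is integrable exactly when $D\ge3$. The main difficulty is that rare larger clusters could dominate $G_\tau^{-1}$. We control them by constructing a function that is one at a given input and zero at all the others.

**Proof sketch of Theorem 2.** Label vectors of typical length with $F(\tau)\le0$ lie in an ellipsoid whose volume does not depend on $\tau$. For wide bandwidths this ellipsoid is very eccentric. Its intersection with the ball of typical label vectors then has so little volume that noisy labels avoid it.

**Proof sketch of Theorem 3.** At critical bandwidths, $F/m$ is governed by a deterministic function $\mathcal F_s(\rho)$. Its exponential is affine in $s$ and exceeds one at $s=0$. This yields a single threshold.

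**Proof sketch of Theorem 5.** At $s=\bar s_d$, the term of $\mathcal F_s$ linear in $\rho$ vanishes. The signal contributes a positive remainder of order $2^{-q}\min(\rho,\rho^2)$. Clusters of three or more points contribute $O(\rho^23^{-q}+\rho^34^{-q})$, which is smaller for $\rho\le1.4^q$. For larger $\rho$, the spread of the Gram spectrum alone makes $\mathcal F_s$ positive.

## 6 Summary

Maximum likelihood protects Gaussian kernel interpolation from catastrophic overfitting. Below a sharp signal threshold it does so by returning the null predictor, and on the circle and the two-dimensional sphere it always does so. We found the threshold exactly for all large $d$.

We have not computed $d_0$, and for $4\le d<d_0$ we prove only $0<s_d^*\le\bar s_d$. We also leave open the case $s=s_d^*$, and whether the risk above the threshold is smaller than $R(0)$.

## Appendix A: Preliminaries

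We normalize $\mathbb Ey^2=1$, so that $\|f^*\|^2=s$. Write $G=G_\tau$ and $A=G-I$, and let $\mu_1\ge\dots\ge\mu_m>0$ be the eigenvalues of $G$. The entrywise product is denoted by $\circ$. Constants $c,C$ do not depend on $m$ or $\tau$.

**Comparing bandwidths.** For $\omega\in\mathbb R^d$ let $U_\omega=\operatorname{diag}(e^{i\omega\cdot x_j})$. The spectral density of $K_\tau$ on $\mathbb R^d$ is proportional to $\tau^de^{-\tau^2|z|^2/4}$. Comparing densities gives, for $\tau'<\tau$,

$$U_\omega G_\tau U_\omega^*\preceq(\tau/\tau')^d\exp\Big(\frac{|\omega|^2}{4(\tau'^{-2}-\tau^{-2})}\Big)\,G_{\tau'} .\tag{1}$$

In particular, $\tau^{-d}G_\tau$ is nonincreasing. Let $L(\tau)=\log\det(\tau^{-d}G_\tau)$. Since $F$ is unchanged when $G$ is multiplied by a scalar,

$$F(\tau)\ge F(\tau_1)-\big(L(\tau_1)-L(\tau_2)\big)\qquad(\tau_1\le\tau\le\tau_2).\tag{2}$$

Also, $G_{\tau'}$ is the entrywise product of $G_\tau$ and a correlation matrix. By Oppenheim's inequality, $\det G_\tau$ is nonincreasing in $\tau$.

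**Sums over graphs.** Fix a connected multigraph with $j\ge2$ vertices. Sum the product of the corresponding entries of $A$ over all assignments of distinct indices to the vertices. By rescaling around one vertex and dominated convergence, the expectation is $m\rho^{j-1}(J+o(1))$, uniformly for bounded $\rho$. Here $J$ is the corresponding integral of factors $K$ over $(\mathbb R^D)^{j-1}$. An edge of multiplicity $k$ and a cycle of length $k$ both give $J=k^{-q}$.

The variance is $O(m\rho)$, because disjoint copies are independent and overlapping copies form a connected graph. The same holds with label factors, whose conditional means are continuous in the inputs. A factor $y_i^2$ multiplies $J$ by $1$, and a factor $y_iy_l$ with $i\ne l$ multiplies it by $s$.

**Kernel eigenvalues.** Let $\lambda_l$ be the eigenvalue of $K_\tau$ on spherical harmonics of degree $l$, with multiplicity $N(d,l)$. Put $N_k=\sum_{l\le k}N(d,l)$. Then $\sum_lN(d,l)\lambda_l=1$, and $\lambda_0\sim\rho/m$ as $\tau\to0$. With $T=2/\tau^2$ and $u=l+d/2$, the Bessel formula of [17] and the ratio bounds of [18] give, as in [1],

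$$\frac{T}{u+\sqrt{u^2+T^2}}\le\frac{\lambda_{l+1}}{\lambda_l}\le\frac{T}{u-\frac12+\sqrt{(u-\frac12)^2+T^2}}\le\frac1{1+l\tau^2/2}.\tag{3}$$

## Appendix B: Small eigenvalues of the Gram matrix

Let $p_0=21/20$ if $D\ge3$, and $p_0=1/4$ otherwise.

**Lemma 6 (Diagonal bound on the inverse).** Fix $0<p<p_0$ and $\bar\rho<\infty$. Whenever $0<\rho\le\bar\rho$, there are exchangeable functions $W_1,\dots,W_m$ of the inputs such that

$$G^{-1}\preceq\operatorname{diag}(W_i)\qquad\text{and}\qquad\mathbb E[W_1^p;\,W_1>C]\le C\rho .$$

*Proof.* Rescale so that $\tau=1$. A ball of radius $r$ centered on the sphere then has probability at most $C\rho r^D/m$. Place the origin at $x_1$ and let $r_j=|x_j|$. Let $\|\cdot\|_\kappa$ be the RKHS norm of $e^{-\kappa|x-x'|^2}$ on $\mathbb R^d$. We use the product rule for RKHS norms and a direct Fourier computation:

$$\|gh\|_{\kappa+\kappa'}\le\|g\|_\kappa\|h\|_{\kappa'},\qquad\|e^{-\kappa|x|^2+i\omega\cdot x}\|_\kappa^2=e^{|\omega|^2/(2\kappa)}.\tag{4}$$

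Each moment bound below holds for all $p<p_0$, which leaves room for Hölder's inequality.

**Step 1: reduction to diagonal entries.** Let $H$ be the Gram matrix for $\kappa=1/2$, with row sums $h_i$, so that $G=H\circ H$. Take vectors $\phi_i$ with Gram matrix $H$, and let $\phi_i^*$ be their dual basis. The vectors $\phi_i^*\otimes\phi_i$ are biorthogonal to the $\phi_i\otimes\phi_i$, so their Gram matrix dominates $G^{-1}$. Since $H\preceq\operatorname{diag}(h_i)$, the Schur product theorem gives

$$G^{-1}\preceq H^{-1}\circ H\preceq\operatorname{diag}(W_i),\qquad W_i:=h_i(H^{-1})_{ii}.$$

Recall that $(H^{-1})_{11}$ is the least $\|g\|_{1/2}^2$ among functions equal to one at $x_1$ and zero at all other inputs.

**Step 2: vanishing on a ball.** Let $\gamma=1/(100d)$. For large $t$ put

$$\kappa=t^{-\gamma},\qquad R=t^{1/2+\gamma},\qquad\delta=t^{-1/2+\gamma},\qquad r_0=t^{-1/8}.$$

Let $u_{i,t}$ minimize $\|\cdot\|_\kappa$ among functions equal to one at $x_i$ and zero at the other inputs within distance $R$ of $x_i$. Set $V_i(t)=\|u_{i,t}\|_\kappa^2$. We claim that

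$$\mathbb P(V_1(t)>e^t)\le e^{-p_0t+o(t)},\tag{5}$$

uniformly in $m$.

Call $j\ge2$ *exceptional* if $r_j\le r_0$, or if $x_j$ lies in the annulus $r_0<|x|\le R$ within distance $\delta$ of an input of smaller index in that annulus. The remaining inputs in the annulus, together with the origin, are $\delta$-separated.

Choose a Schwartz function $\chi$ with $\chi(0)=1$ and compactly supported Fourier transform. Dilate it so that $\sum_{z'\ne z}|\chi(z-z')|\le1/2$ on every 1-separated set. A Neumann series gives a combination of translates of $\chi(\cdot/\delta)$ that is one at the origin and zero at the nonexceptional inputs of the annulus. Its Fourier transform has total variation at most $C$ and is supported in $|\omega|\le C/\delta$.

Multiply this function by $e^{-\kappa|x|^2}$ and, for each exceptional $j$, by

$$\frac{\sin\big((r_j-x\cdot x_j/r_j)/R\big)}{\sin(r_j/R)} .$$

This factor is one at the origin and zero at $x_j$. Its frequencies have length $1/R$, and its coefficients have total size at most $2R/r_j$. Let $Z=\prod_j(2R/r_j)^2$, over exceptional $j$. If $Z\le e^t$, there are at most $t$ factors, and they add at most $t/R=1/\delta$ to the frequency. By (4),

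$$V_1(t)\le CZ\exp(Ct^{1-\gamma})\qquad\text{whenever }Z\le e^t.\tag{6}$$

Let $S=\sum_{r_0<r_l\le R}\delta^D(R/r_l)^{2p_0}$. Reveal the inputs in order. Since $2p_0<D$, the conditional mean of the $j$th factor of $Z^{p_0}$ (taken as one for nonexceptional $j$) is at most

$$1+\frac Cm\big(R^{2p_0}r_0^{D-2p_0}+S_{j-1}\big),$$

where $S_{j-1}\le S$ is the part of $S$ already revealed. Our choices give $R^{2p_0}r_0^{D-2p_0}\le t^{0.95}$. Therefore $\mathbb E[Z^{p_0}e^{-CS}]\le\exp(Ct^{0.95})$.

Given $x_1$, the terms of $S$ are independent. Each is at most $\delta^D(R/r_0)^{2p_0}\le t^{-2\gamma}$, and $\mathbb ES\le C(\delta R)^D=Ct^{2\gamma D}$. Chernoff's bound gives $\mathbb P(S>t^{1-\gamma})\le\exp(-t^{1+\gamma}/2)$. Markov's inequality and (6) now prove (5).

By (4), $V_1(t)$ is nondecreasing in $t$. Applying (5) at all larger values of $t$ gives

$$\mathbb EV_1(t)^p\le Ce^{pt}.\tag{7}$$

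**Step 3: vanishing everywhere.** Let $t$ run over powers of two, starting from a large $t_0$ with $\sum_{t\ge t_0}t^{-\gamma}\le1/2$. Define

$$\mathcal S_t=\{j:R/4<r_j\le R/2\},\qquad g_t=e^{-\kappa|x|^2}-\sum_{j\in\mathcal S_t}e^{-\kappa r_j^2}u_{j,t}.$$

Then $g_t(0)=1$, $g_t$ vanishes at the inputs in $\mathcal S_t$, and

$$\|g_t\|_\kappa\le1+e^{-t^{1+\gamma}/16}\sum_{j\in\mathcal S_t}V_j(t)^{1/2}.$$

By exchangeability and (7),

$$\mathbb E\sum_{j\in\mathcal S_t}V_j(t)^{1/10}=\mathbb E\big[|\mathcal S_t|\,V_1(t)^{1/10}\big]\le Ce^t .$$

Hence $\mathbb P(\|g_t\|_\kappa>1+1/t)\le C\exp(-ct^{1+\gamma})$. Let $t_*$ be the largest level at which this event occurs, or $t_0$ if there is none.

The product $u_{1,t_*}\prod_{t>t_*}g_t$, taken over the finitely many nonempty shells, is one at $x_1$ and zero at every other input. By (4), $(H^{-1})_{11}\le e^2V_1(t_*)$. Let $N$ count the other inputs within distance $t_*^{1/2+\gamma}$ of $x_1$. Summing over the values of $t_*$, and using (7), the tail of $t_*$ and Hölder's inequality, gives

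$$\mathbb E\big[N\,(H^{-1})_{11}^p\big]\le C .\tag{8}$$

**Step 4: the factor $\rho$.** Apply Step 3 to an enlarged sample of size $\lceil m\bar\rho/\rho\rceil$. Recover the original sample by keeping $x_1$ and a uniformly random set of $m-1$ other points. Each is kept with probability at most $\rho/\bar\rho$.

Deleting points decreases $(H^{-1})_{11}$. If all $N$ nearby points are deleted, the factors $g_t$ alone show that $(H^{-1})_{11}\le e^2$. Thus (8) gives, for the original sample,

$$\mathbb E\big[(H^{-1})_{11}^p;\,(H^{-1})_{11}>e^2\big]\le C\rho.$$

All positive integer moments of $h_1-1$ are $O(\rho)$. Hölder's inequality on the event $\{h_1>2\}\cup\{(H^{-1})_{11}>e^2\}$ finishes the proof. ∎

By monotonicity of eigenvalues, Lemma 6 implies

$$\frac1m\,\mathbb E\sum_i\mu_i^{-p}\le C\qquad(\rho\le\bar\rho,\ 0<p<p_0).\tag{9}$$

## Appendix C: Wide bandwidths

**Lemma 7 (Eigenvalue counts).**

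1. If $N_k\le m/4$, then $\mu_j\le4\sum_{l>k}N(d,l)\lambda_l$ for all $j\ge m/2$.
2. If $cm\le N_k\le m/16$, then w.h.p., simultaneously for all $\tau$, at least $N_k/2$ eigenvalues of $G$ are at least $m\lambda_k/2$.

*Proof.* The matrix $G$ is the sum of a matrix of rank at most $N_k$ and a positive semidefinite matrix of trace $m\sum_{l>k}N(d,l)\lambda_l$. This gives part 1.

Let $Y$ be the $m\times N_k$ matrix of orthonormal harmonics of degree at most $k$, evaluated at the inputs. Then $G\succeq\lambda_kYY^\top$. Each row has squared norm $N_k$, so $\mathbb E\|Y^\top Y/m-I\|_F^2\le N_k^2/m$. The expected number of eigenvalues of $Y^\top Y/m$ below $1/2$ is therefore at most $N_k/4$. Replacing one input changes this number by at most one, and McDiarmid's inequality gives part 2. ∎

**Lemma 8 (Wide bandwidths lose).** There is $\bar\rho$ such that w.h.p. $F(\tau)>0$ for all $\tau$ with $\rho\ge\bar\rho$.

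*Proof.* Let $k$ be the largest integer with $N_k\le m/4$, and let $k'=\lfloor k/8\rfloor$. Then $k\tau\asymp\rho^{1/D}$. When $k\tau\ge1$, (3) gives

$$\sum_{l>k}N(d,l)\lambda_l\le Cm\lambda_k,\qquad\frac{\lambda_{k'}}{\lambda_k}\ge(1+k\tau^2/4)^{\lfloor k/2\rfloor}\ge c\rho^{2/D}.$$

Let $\bar\mu=(\det G)^{1/m}$. Apply Lemma 7 with $k$ and $k'$, and pair the large eigenvalues with small ones. W.h.p., for all such $\tau$,

$$\sum_i|\log(\mu_i/\bar\mu)|\ge m(c\log\rho-C).\tag{10}$$

Condition on inputs that satisfy (10) and are $m^{-3}$-separated, which also holds w.h.p.

If $F(\tau)\le m$ and $\|y\|^2\le2m$, then $y^\top(I+\bar\mu G^{-1})y\le8m$. This ellipsoid has volume at most

$$C^m\prod_i(1+\bar\mu/\mu_i)^{-1/2}\le C^m\exp\Big(-\frac14\sum_i|\log(\mu_i/\bar\mu)|\Big),$$

where we used $\sum_i\log(\mu_i/\bar\mu)=0$. The conditional density of $y$ is at most $C^m$. So this event has probability at most $(C\rho^{-c})^m$.

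Starting at $\rho=\bar\rho$, choose a grid of bandwidths along which $L$ drops by $m$ at each step. By (2), it suffices to have $F>m$ on the grid.

To count grid points, multiply $m-1$ two-point interpolants for the kernel $K_\tau^{1/m}$. By (4) this gives $(G^{-1})_{ii}\le(1+m^7\tau^2)^m$. Hadamard's inequality then gives $-\log\det G\le m^2\log(1+m^7\tau^2)$. Hence at most $Cm^2\log\rho'$ grid points have $\rho\le\rho'$. The failure probability on $\{\|y\|^2\le 2m\}$ is at most

$$\sum_{j\ge0}Cm^2\log(2^{j+1}\bar\rho)\,\big(C(2^j\bar\rho)^{-c}\big)^m,$$

which tends to zero when $\bar\rho$ is large. ∎

## Appendix D: Narrow bandwidths

Put $n=m\rho$. Call a random function $X(\tau)$ *negligible* if for all $\eta,\varepsilon>0$ there are $M,\rho_0>0$ such that, for large $m$,

$$\mathbb P\big(|X(\tau)|\le\eta n\ \text{ whenever }M/m\le\rho\le\rho_0\big)\ge1-\varepsilon .$$

Each of the following conditions is sufficient.

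- **(a)** For small $\rho$, $\mathbb E\sup_{\tau'\in[\tau/2,\tau]}|X(\tau')|\le Cn\rho^c$. This follows from Markov's inequality on dyadic intervals.
- **(b)** $X=Y-c'n$, where $Y$ is monotone in $\tau$, $\mathbb EY=(c'+o(1))n$ uniformly, and $\operatorname{Var}Y\le Cn$. This follows from Chebyshev's inequality on a fine geometric grid.

**Lemma 9 (Pair expansion).** Let $s_k=s$ for odd $k$ and $s_k=1$ for even $k$. For each $k\ge1$, the functions

$$y^\top A^ky-ns_kk^{-q}\qquad\text{and}\qquad\log\det G+n\,2^{-q-1}\zeta(q+1)$$

are negligible.

*Proof.* Expand $y^\top A^ky$ over walks. The walks visiting at least three indices have an absolute sum that increases with $\tau$ and has mean $O(n\rho)$, so (a) applies. The other walks give $\sum_{i\ne j}y_i^2G_{ij}^k$ for even $k$ and $\sum_{i\ne j}y_iy_jG_{ij}^k$ for odd $k$. Split the label factor into positive and negative parts and apply (b).

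Condition (b) also applies to $\sum_{i<j}\log(1-G_{ij}^2)$, with constant

$$\tfrac12\int\log(1-K^2)=-2^{-q-1}\zeta(q+1).$$

Let $\bar G$ keep only the diagonal of $G$ and the entries between mutual nearest neighbors. A pair at distance $r\tau$ fails to be mutually nearest with probability at most $C\rho r^D$. Hence both

$$E=\sum_{i,j}|G_{ij}-\bar G_{ij}|\qquad\text{and}\qquad\log\det\bar G-\sum_{i<j}\log(1-G_{ij}^2)$$

are nonnegative, increase with $\tau$, and have mean $O(n\rho)$.

It remains to compare $G$ with $\bar G$. Fischer's inequality gives $\det G\le\det\bar G$. The function $\log\max(x,\epsilon)$ is $1/\epsilon$-Lipschitz, and $E$ bounds the nuclear norm of $G-\bar G$. Lidskii's inequality and Lemma 6 give

$$\log\det G\ge\log\det\bar G-E/\epsilon-\sum_i\log_+(\epsilon W_i).$$

By (1), the weights $2^dW_i(\tau)$ work throughout $[\tau/2,\tau]$. Take $\epsilon=\sqrt{\rho(\tau)}$. The two errors have means $O(n\rho^{1/2})$ and $O(n\rho^{p/2})$, so (a) applies. ∎

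**Lemma 10 (Narrow bandwidths lose).** Suppose that $d\le3$, or that $d\ge4$ and $s<\bar s_d$. For every $\varepsilon>0$ there are $M,\rho_0$ such that, for large $m$, with probability at least $1-\varepsilon$ we have $F>0$ throughout $M/m\le\rho\le\rho_0$.

*Proof of Lemma 10 and Theorem 4.* For every $N\ge1$,

$$G^{-1}=\sum_{k=0}^{2N-1}(-A)^k+A^NG^{-1}A^N .\tag{11}$$

Drop the last term, which is positive semidefinite. Since $\|y\|^2/m\to1$, Lemma 9 shows that $F\ge nc_N$ up to a negligible function, where

$$c_N=\sum_{k=1}^{2N-1}(-1)^ks_kk^{-q}-2^{-q-1}\zeta(q+1).$$

If $q\le1$, then $c_N\to\infty$ because $s<1$. If $q>1$, then

$$c_N\to2^{-q}\zeta(q)-s(1-2^{-q})\zeta(q)-2^{-q-1}\zeta(q+1)=(1-2^{-q})\zeta(q)(\bar s_d-s).$$

This proves Lemma 10 and the lower bound in Theorem 4.

For the upper bound let $d\ge4$, and put $z=(A^Ny)_1$. Counting walks gives $\mathbb Ez^{2r}\le C_r\rho N^{-q}+C_{r,N}\rho^2$ for each positive integer $r$. Lemma 6 with $p=101/100$ and Hölder's inequality give

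$$\mathbb E\,y^\top A^NG^{-1}A^Ny\le m\,\mathbb E[W_1z^2]\le Cn\,(N^{-q}+C_N\rho)^{1/101}$$

for small $\rho$. Use this in (11), together with $\log x\le x-1$. Let $m\to\infty$ and then $N\to\infty$. ∎

## Appendix E: Critical bandwidths

Fix $\rho>0$. By Appendix A, the quantities $m^{-1}\operatorname{tr}G^k$ and $m^{-1}\mathbf 1^\top G^k\mathbf 1$ converge in probability and in mean to polynomials in $\rho$. Both are at most $m^{-1}\sum_i(\sum_jG_{ij})^k$, by Hölder's inequality for the stationary random walk with weights $G_{ij}$. The row sums have bounded exponential moments.

The two limiting moment sequences therefore determine probability measures $\nu_\rho$ and $\tilde\nu_\rho$ on $[0,\infty)$, which are weakly continuous in $\rho$. The measure $\nu_\rho$ has mean $1$ and variance $\rho2^{-q}$, and $\tilde\nu_\rho$ has mean $1+\rho$. The empirical spectral measure of $G$ converges to $\nu_\rho$. Separating closed walks from open walks shows that the spectral measure of $G$ at the vector $y/\sqrt m$ converges to $(1-s)\nu_\rho+s\tilde\nu_\rho$.

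Define

$$a(\rho)=\int\frac{d\nu_\rho}x,\qquad b(\rho)=\int\frac{d\tilde\nu_\rho}x,\qquad\ell(\rho)=\int\log x\,d\nu_\rho,$$

$$\mathcal F_s(\rho)=\log\big((1-s)a(\rho)+s\,b(\rho)\big)+\ell(\rho).$$

By (9), $m^{-1}\log\det G\to\ell(\rho)$ in probability, $\ell$ is continuous, and $\ell(0+)=0$. The functions $a$ and $b$ are increasing limits of continuous functions, so $\mathcal F_s$ is lower semicontinuous. For $D\ge3$, Lemma 6 shows that $a$ and $b$ are finite and that $a$ is continuous.

For $D\le2$, bound $((G+\epsilon I)^{-1})_{11}$ from below using the $2\times2$ block of $x_1$ and its nearest neighbor. Letting $m\to\infty$ and $\epsilon\to0$ gives $a(\rho)\ge\mathbb E(1-e^{-2\pi r^2})^{-1}$, where $r$ is the Poisson nearest neighbor distance. Its density is of order $r^{D-1}$ near zero, so $a=\infty$ and $\mathcal F_s\equiv\infty$.

**Lemma 11 (Limit of the likelihood).**

1. Let $\mathcal I\subset(0,\infty)$ be a compact interval and let $B<\inf_{\mathcal I}\mathcal F_s$. Then w.h.p. $F>mB$ for all $\rho\in\mathcal I$.
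2. Suppose $\mathcal F_s(\rho)<0$. For each $\rho'<\rho$ close enough to $\rho$, there is $c>0$ such that w.h.p. $F\le-cm$ at the bandwidth corresponding to $\rho'$.

*Proof.* For a single $\rho$, part 1 follows from weak convergence, because $1/x$ is nonnegative and lower semicontinuous. Inequality (2) and the continuity of $\ell$ extend it from a fine finite grid to $\mathcal I$.

In part 2 we must have $D\ge3$. Fix $\theta<1$ and let $\tau$ correspond to $\rho$. Let $\omega$ be an auxiliary Gaussian vector with $\mathbb E_\omega e^{i\omega\cdot z}=e^{-|z|^2/(\Lambda\tau)^2}$. Let $c(\omega)\ge1$ be the larger of the constants in (1) for the pairs $(\tau,\theta\tau)$ and $(\theta\tau,\theta^2\tau)$. Choose $\Lambda=\Lambda(\theta)$ so large that $\mathbb E_\omega c(\omega)\le\theta^{-d-1}$. Inverting (1) gives

$$G_{\theta^2\tau}^{-1}\preceq c(\omega)\,U_\omega G_{\theta\tau}^{-1}U_\omega^*,\qquad U_\omega(G_{\theta\tau}+\epsilon I)^{-1}U_\omega^*\preceq c(\omega)\,(G_\tau+\epsilon I)^{-1}.$$

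Put $\Delta=G_{\theta\tau}^{-1}-(G_{\theta\tau}+\epsilon I)^{-1}\succeq0$. Divide the first inequality by $c(\omega)$ and average over $\omega$. This yields

$$\theta^{d+1}\,y^\top G_{\theta^2\tau}^{-1}y\le\theta^{-d-1}\,y^\top(G_\tau+\epsilon I)^{-1}y+y^\top(\Delta\circ G_{\Lambda\tau})y .$$

The last term is at most $\sum_iy_i^2h_i'\Delta_{ii}$, where the $h_i'$ are the row sums of $G_{\Lambda\tau}$. Take $1<p<p_0$. By Lemma 6, $\Delta_{11}$ is bounded in $L^p$, and by (9), $\mathbb E\Delta_{11}\le C\epsilon^{p-1}$. By Hölder's inequality, the mean of the last term divided by $m$ tends to zero with $\epsilon$, uniformly in $m$. Consequently,

$$F(\theta^2\tau)/m\le\mathcal F_s(\rho)+\ell(\theta^{2D}\rho)-\ell(\rho)-(2d+2)\log\theta+o_P(1).$$

Taking $\theta$ close to one proves part 2. ∎

**Proof of Theorem 2.** The function $F$ is continuous and $F(0)=0$. By Lemma 8, w.h.p. a minimizer exists and every minimizer has $\rho(\hat\tau)\le\bar\rho$. Since $F(\hat\tau)\le0$,

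$$\|\hat f\|^2\le\lambda_0\,y^\top G_{\hat\tau}^{-1}y\le\lambda_0\,\|y\|^2(\det G_{\hat\tau})^{-1/m}.$$

By monotonicity of the determinant, the last factor is at most $e^{-\ell(\bar\rho)}+o_P(1)$. Finally, $\lambda_0\le C\hat\tau^D$. ∎

**Proof of Theorem 3.** Define

$$s_d^*=\inf\{s\in[0,1):\mathcal F_s(\rho)<0\text{ for some }\rho\},$$

with value $1$ if the set is empty. This depends only on $d$. When $d\ge4$, $e^{\mathcal F_s(\rho)}$ is affine in $s$, and $\mathcal F_0(\rho)>0$ by the strict Jensen inequality. Hence $\mathcal F_s$ is everywhere positive for $s<s_d^*$ and somewhere negative for $s>s_d^*$.

*Part 3.* For $d\le3$ we showed that $\mathcal F_s\equiv\infty$. Let $d\ge4$, and suppose that $\mathcal F_s\ge0$ everywhere for some $s>\bar s_d$. By Lemma 11(1), there is a sequence $\rho_m$ decreasing to zero slowly along which $F/(m\rho_m)\ge-o_P(1)$. This contradicts Theorem 4, so $s_d^*\le\bar s_d$.

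Next take $s_1=\bar s_d/2$. Lemmas 8, 10 and 11(2) imply that $\mathcal F_{s_1}\ge0$ outside a compact subinterval of $(0,\infty)$. The same then holds for all $s\le s_1$. On that interval, $\mathcal F_s\ge\mathcal F_0+\log(1-s)>0$ for small $s$. Thus $s_d^*>0$.

*Part 1.* Lemma 10 covers $M/m\le\rho\le\rho_0$, Lemma 11(1) covers $[\rho_0,\bar\rho]$, and Lemma 8 covers the rest. So $\rho(\hat\tau)=O_P(1/m)$, and the bound on $\hat f$ follows from Theorem 2.

*Part 2.* By Lemma 11(2), w.h.p. $F(\hat\tau)\le-cm$. On the other hand, $y^\top G^{-1}y\ge\|y\|^4/(|y|^\top G|y|)$, where $|y|$ is taken entrywise. Monotonicity of the entries and of the determinant gives

$$\inf_{\rho\le\rho_0}F/m\ge-C\rho_0+\ell(\rho_0)-o_P(1).$$

For small $\rho_0$ this forces $\rho(\hat\tau)\in[\rho_0,\bar\rho]$ w.h.p.

For the correlation, let $\mathbf f=(f^*(x_i))_i$. Throughout this range of bandwidths, (1) gives $G^{-1}\preceq C\operatorname{diag}(W_i)$, with the weights taken at $\bar\rho$. Lemma 6 with $p>1$ gives $\sum_iW_i(1+\xi_i^2)=O_P(m)$ and $\max_iW_i=o_P(m)$. By continuity, the kernel operator maps $f^*$ to $\lambda_0(f^*+o(1))$ uniformly. Therefore, uniformly over the range,

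$$\langle\hat f_\tau,f^*\rangle=\lambda_0\big(\mathbf f^\top G^{-1}\mathbf f+\mathbf f^\top G^{-1}\xi+o_P(m)\big).$$

Here $\lambda_0\asymp1/m$, and w.h.p. $\mathbf f^\top G^{-1}\mathbf f\ge\|\mathbf f\|^4/\mathbf f^\top G\mathbf f\ge cm$.

It remains to show that the noise term is uniformly $o_P(m)$. The matrices $M_\tau=(m^{1/D}\tau)^dG_\tau^{-1}$ increase with $\tau$. Using only the inputs, divide the range into $J$ intervals with equal increments of $\mathbf f^\top M_\tau\mathbf f$. Within each interval, $\mathbf f^\top M_\tau\xi$ changes by $O_P(m)/\sqrt J$, by Cauchy–Schwarz. At an endpoint, its conditional variance is at most $\sigma^2\|M_\tau\|\,\mathbf f^\top M_\tau\mathbf f=o_P(m^2)$. Let $m\to\infty$ and then $J\to\infty$. ∎

## Appendix F: Increasing dimension

**Proof of Theorem 5.** Let $s=\bar s_d=(1+o(1))2^{-q-1}$. It suffices to prove that $\mathcal F_s(\rho)\ge0$ for all $\rho$ when $q$ is large. In this appendix, constants are absolute and $o(1)$ refers to $q\to\infty$. Define

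$$\psi_s(x)=(1-s)(1/x-1)+\log x,\qquad\beta=\int\frac K{1+K}=(1-2^{1-q})\zeta(q)=1-o(1).$$

Note that $\psi_0\ge0$ and $\mathcal F_0=\int\psi_0(ax)\,d\nu_\rho$.

**Step 1: the range $\rho\ge1.4^q$.** Suppose $k^2\tau^2/4\to r$ as $m\to\infty$. From (3) and the multiplicities,

$$\frac{N_k}m\to\frac{r^q}{\rho\,\Gamma(q+1)},\qquad m\lambda_k\to\rho e^{-r},\qquad\sum_{l>k}N(d,l)\lambda_l\to\mathbb P(\Gamma_q>r),$$

where $\Gamma_q$ is a standard gamma variable of shape $q$.

Write $\rho=t^q$, and let $r_1$ make the first limit equal to $1/5$. For large $q$, we have $tq/e\le r_1\le(1+o(1))tq/e$. Apply Lemma 7 at $r_1$ and at $0.6r_1$. It shows that $\nu_\rho$ has mass at least $1/2$ on $[0,4\mathbb P(\Gamma_q>r_1)]$, and mass at least $0.6^q/10$ on $[\rho e^{-0.6r_1}/2,\infty)$.

For $1.4\le t\le e$ we have $\rho e^{-0.6r_1}\ge1.02^q$. For $t>e$, Chernoff's bound gives

$$\mathbb P(\Gamma_q>r_1)\le(te^{-t/e})^q\le e^{-q/3}\rho e^{-0.6r_1}.$$

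In both cases the two intervals are separated by a factor of at least four. On one of them $ax\notin(1/2,2)$, so $\mathcal F_0\ge c\,0.6^q$. Hence $\mathcal F_s\ge c\,0.6^q+\log(1-s)>0$.

**Step 2: a pair expansion uniform in the dimension.** Put

$$P(\phi)=\frac12\int_{\mathbb R^D}\big[\phi(1+K)+\phi(1-K)\big],\qquad e_\rho=\rho^23^{-q}+\rho^34^{-q}.$$

For smooth compactly supported $\phi$ with $\phi(1)=0$, we claim that

$$\Big|\int\phi\,d\nu_\rho-\rho P(\phi)\Big|\le C_\phi\,e_\rho,\tag{12}$$

where $C_\phi$ depends only on the support and the $C^6$ norm of $\phi$.

Let $w$ be the first column of $A$. Write $A=S+A'$ with $S=e_1w^\top+we_1^\top$. Then $A'e_1=0$ and $e^{itS}e_1=\cos(t\|w\|)e_1+i\sin(t\|w\|)w/\|w\|$. Two applications of Duhamel's formula give

$$\big|(e^{itA})_{11}-\cos(t\|w\|)\big|\le|t|^3w^\top A'w+t^4\|A'w\|^2 .$$

The second derivative of $u\mapsto\cos(t\sqrt u)$ is bounded by $t^4$, so

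$$\Big|\cos(t\|w\|)-1-\sum_j\big(\cos(tw_j)-1\big)\Big|\le t^4\sum_{j\ne l}w_j^2w_l^2 .$$

As $m\to\infty$, the means of $w^\top A'w$, $\|A'w\|^2$ and $\sum_{j\ne l}w_j^2w_l^2$ tend to $\rho^23^{-q}$, $(\rho^2+\rho^3)4^{-q}$ and $\rho^24^{-q}$. Fourier inversion proves (12).

We now treat the singularity of $\psi_s$, which is convex on $(0,1/2]$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $(0,1/4]$ and zero on $[1/2,\infty)$. Define $g$ by $g''=\chi\psi_s''$ and $g=0$ on $[1/2,\infty)$. Then $g$ is convex, $0\le g\le1/x$, and

$$P(g)\le2\int\frac{K^2}{1-K}\le C2^{-q}.$$

The function $\psi_s-g$ is affine near zero and nonnegative on $[1,\infty)$. Cutting it off gives a $\phi$ as in (12), with bounds uniform in $q$, such that $\psi_s\ge\phi+g$ with equality on $(0,2]$.

Since $g$ is convex, passing to diagonal blocks of $G$ does not increase $\operatorname{tr}g(G)$. Use as blocks the isolated edges of the graph $\{G_{ij}>1/2\}$, and singletons elsewhere. In the limit, an edge fails to be isolated with probability at most $2\rho\operatorname{vol}\{K>1/2\}\le8\rho2^{-q}$. Passing to the limit with (9),

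$$\int g\,d\nu_\rho\ge\rho P(g)-C\rho^24^{-q}.$$

By the definition of $\bar s_d$,

$$P(\psi_s)=(1-s)2^{-q}\zeta(q)-2^{-q-1}\zeta(q+1)=s\beta.$$

Adding the bounds for $\phi$ and $g$ gives

$$\int\psi_s\,d\nu_\rho\ge s\beta\rho-Ce_\rho .\tag{13}$$

**Step 3: the signal term.** We claim that

$$b-1+\beta\rho\ge c\min(\rho,\rho^2).\tag{14}$$

For $\rho\ge1/4$ this follows from Jensen's inequality, $b\ge1/(1+\rho)$, and from $\beta\to1$.

For $\rho\le1/4$, let $\tilde K=K/(1+K)$ and $z_i=1-\sum_jA_{ij}/(1+A_{ij})$. In the inequality

$$\mathbf 1^\top(G+\epsilon I)^{-1}\mathbf 1\ge2z^\top\mathbf 1-z^\top(G+\epsilon I)z,$$

divide by $m$, take expectations, and let $m\to\infty$ and then $\epsilon\to0$. Counting graphs gives

$$b\ge1-\rho\int\big(\tilde K^2+K-2\tilde KK+\tilde K^2K\big)+\rho^2\Big(2\beta-\beta^2-2\beta\int\tilde KK-3^{-q}\Big)-\beta^2\rho^3 .$$

The first integrand equals $\tilde K$. Thus $b\ge1-\beta\rho+(1-o(1))\rho^2-\rho^3$, which proves (14).

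**Step 4: the range $\rho\le1.4^q$.** Suppose that $\mathcal F_s(\rho)<0$. Write $v=\rho2^{-q}=o(1)$ for the variance of $\nu_\rho$. Then $\int\psi_0(ax)\,d\nu_\rho\le-\log(1-s)=o(1)$, while $\nu_\rho$ concentrates at one. So $u:=a-1=o(1)$.

We have $u=\int(x-1)^2x^{-1}d\nu_\rho$ and $\int\psi_0\,d\nu_\rho=u+\ell$. The elementary inequality $(x-1)^2/x\le2\psi_0(x)+(x-1)^2$ therefore gives $-\ell\le(u+v)/2$.

Let $Q=(1-s)a+sb$. Since $b\ge1-\rho$ and $s\rho\le v$,

$$1+0.9u-v\le Q<e^{-\ell}\le1+0.6(u+v).$$

It follows that $u\le Cv$ and $|Q-1|\le Cv$. Using (13), (14) and $v^2\le e_\rho$,

$$\mathcal F_s\ge Q-1+\ell-Cv^2=\int\psi_s\,d\nu_\rho+s(b-1)-Cv^2\ge c\,2^{-q}\min(\rho,\rho^2)-Ce_\rho .$$

Since $1.4/3<1/2$ and $1.4^2/4<1/2$, the right side is positive for all $0<\rho\le1.4^q$ once $q$ is large. This contradicts $\mathcal F_s(\rho)<0$ and completes the proof. ∎
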